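# Ellipsoidal Interval Predictor Models: the Price of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interval predictor models with an ellipsoidal parameter set are identified by minimizing a convex substitute for their average width. This paper determines how good a substitute can be, in the worst case over the law of the $n$ regressors, when that law is known. With Lewis weights, the semidefinite program of Campi, Calafiore and Garatti is accurate within a factor $\sqrt{n+1}$. We prove that this order cannot be improved in any convex class of predictors that contains the ellipsoidal models, has polynomially many variables, and is fixed before the regressor law. For some law, every quasi-convex cost ranks some model no worse than an ellipsoidal model that is $\Omega(\sqrt n)$ times narrower. We also consider arbitrary rules, possibly tailored to the law, that return an ellipsoidal model determined by at most $d$ observations. For $n^5\le d\le e^n$, their best worst-case width ratio is of exact order $\sqrt{n/\ln d}$. The loss is not statistical: a non-convex rule attains a constant ratio with the same order of independent data as the semidefinite program.

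*Key words:* Interval Prediction, Convex Optimization, Scenario Approach, Lower Bounds, Sign Rank.

## 1 Introduction

An interval predictor model (IPM) maps a regressor $\varphi\in\mathbb R^n$ to an interval meant to contain the output $y$. Campi, Calafiore and Garatti [4] identify an IPM by minimizing a cost over the models that agree with the data. If this program is convex and the data are independent and identically distributed (i.i.d.), the reliability of the result can be certified from the numbers of variables and observations alone.

Convexity restricts the cost, however. For ellipsoidal parameter sets, it is observed in [4, Section 3] that the average width is not convex in the optimization variables. A trace criterion is minimized instead, and it is related to the width by a one-sided inequality. Remark 4 of [4] then calls for other convex classes. This leaves two questions: how much width the substitution loses, and whether a richer convex class could recover it.

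### 1.1 Objectives of this paper

We answer both questions in the worst case over the regressor law.

- With a suitable weighting matrix, the trace criterion loses at most a factor $\sqrt{n+1}$ (Theorem 1).
- Consider any convex class that contains the ellipsoidal models and is fixed before the regressor law. If it has polynomially many variables, then for some law every quasi-convex cost misjudges the width by a factor of order $\sqrt n$. A bounded factor requires $\exp(\Omega(n/\ln^2 n))$ variables (Theorem 2 and Corollary 1). The trade-off is nearly attained (Theorem 3).
- Consider any rule that returns an ellipsoidal model determined by at most $d$ observations, with no convexity requirement. For some law, its model can be $\Omega(\sqrt{n/\ln d})$ times wider than necessary. This is tight for $n^5\le d\le e^n$ (Theorem 4).

Theorem 2 is the main result. It allows intervals of any form, and it concerns the accuracy of the cost. Theorem 4 allows any dependence on the regressor law, and it concerns the identified model itself.

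### 1.2 Problem statement

An *ellipsoidal IPM* is specified by $Q=(c,P,\gamma)$, with $c\in\mathbb R^n$, $P\succeq0$ and $\gamma\ge0$:
$$I_Q(\varphi)=\big[c^T\varphi-F_P(\varphi)-\gamma,\ c^T\varphi+F_P(\varphi)+\gamma\big],\qquad F_P(\varphi)=\sqrt{\varphi^TP\varphi}.$$
This is model (7) of [4], with singular $P$ admitted so that minima are attained. It has $d_0=n(n+3)/2+1$ variables.

**Assumption 1 (Regressor law)** *The law $\nu$ of $\varphi$ is known, and $\mathbb E\|\varphi\|<\infty$.*

The *width* $w(I)$ of an IPM is the expected half-length of $I(\varphi)$ under $\nu$. Thus
$$w(I_Q)=a(P)+\gamma,\qquad a(P):=\mathbb E[F_P(\varphi)].$$
An IPM is *consistent* with a finite data set $D$ if $y\in I(\varphi)$ for all $(\varphi,y)\in D$. Regressors in $D$ are taken from the support of $\nu$. We write $w^*(D)$ for the infimum of $w(I_Q)$ over consistent ellipsoidal IPMs.

**Problem (Price of convexity)** *Determine how accurately a convex program with $d$ variables can account for the width, and how close to $w^*(D)$ a rule determined by $d$ observations can come.*

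Throughout, $\kappa,\kappa',\kappa_1,\kappa_2,\dots$ are positive absolute constants. The values of $\kappa$ and $\kappa'$ may change between occurrences.

### 1.3 Structure of the paper

Section 2 defines convex classes and identification rules. Section 3 analyzes the trace criterion. The lower bounds and the matching constructions are in Section 4, two examples are in Section 5, and Section 6 concludes. The proofs of the theorems are collected in the Appendix.

## 2 Convex classes of interval predictors

Much of the theory that followed [4] concerns reliability. The exact bound for convex programs is in [5]. Convexity can be replaced by a bound on the number of observations that determine the solution [6], [2], and sharp results of this kind are in [3]. On the modelling side, boxes [7] and zonotopes [17] lead to linear programs by fixing the directions of the parameter set in advance. The prediction bands of [16] keep a free positive semidefinite matrix and, like [4], minimize a trace.

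We know of no earlier bound on the width lost through convexity. The nearest results address other questions: the computational approximation of the volume of confidence sets [11], quantitative Helly theorems for the diameter [8], and the size of semidefinite lifts [14]. In contrast with [14], the convex sets below may be arbitrarily complicated, and only their dimension is counted.

### 2.1 Classes and costs

**Definition 1 (Convex class)** *A convex class with $d$ variables is a family of IPMs $I_z$, indexed by a convex set $Z\subseteq\mathbb R^d$, such that $\{z\in Z: y\in I_z(\varphi)\}$ is convex for every $(\varphi,y)$. It* contains the ellipsoids *if every $Q$ is assigned a representative $z_Q\in Z$ with $I_{z_Q}=I_Q$.*

The map $Q\mapsto z_Q$ need not be linear, or even continuous. The other members of the class may return intervals of any form.

**Definition 2 (Distortion)** *A cost $\mu:Z\to\mathbb R$ has distortion at most $C$ under $\nu$ if, for all $z\in Z$ and all $Q$,*
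$$\mu(z)\le\mu(z_Q)\quad\Longrightarrow\quad w(I_z)\le C\,w(I_Q).$$

This holds whenever some increasing function of $\mu(z)$ lies between $w(I_z)$ and $Cw(I_z)$ for all $z$. It implies that a consistent model of minimum cost has width at most $Cw^*(D)$. We allow $\mu$ to be *quasi-convex*, that is, to have convex sublevel sets.

### 2.2 Rules and their support size

**Definition 3 (Support size)** *A* rule *$\mathcal R$ assigns a consistent ellipsoidal IPM to every finite data set. It has support size at most $d$ if every $D$ has a subset $B$, with $|B|\le d$, such that $\mathcal R(D')=\mathcal R(D)$ whenever $B\subseteq D'\subseteq D$.*

A convex program with $d$ variables and a unique solution for every data set is determined by at most $d$ observations in this sense [4, Appendix B]. This property underlies the reliability theorem of [4]. In learning theory, such rules are called stable compression schemes [2].

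## 3 Identification with the trace criterion

Problem 1.b of [4] minimizes
$$\mu_W(Q)=\operatorname{Tr}[PW]+\gamma^2$$
over the consistent ellipsoidal IPMs. The cost is linear in the variables $(c,P,\gamma^2)$. The weighting matrix suggested there is $W=\mathbb E[\varphi\varphi^T]$. This choice can lose an arbitrarily large factor even for $n=1$ (Section 5.1). A better one is supplied by the change of density of Lewis [15].

**Theorem 1** *Under Assumption 1, there is $W\succeq0$ such that, for all $Q$,*
$$\mu_W(Q)\le w(I_Q)^2\le(n+1)\,\mu_W(Q).$$
*In particular, $\mu_W$ has distortion at most $\sqrt{n+1}$.*

**Proof:** see Appendix A.

If the support of $\nu$ spans $\mathbb R^n$, this matrix solves
$$W=\mathbb E\left[\frac{\varphi\varphi^T}{\ell(\varphi)}\right],\qquad \ell(\varphi)=\sqrt{\varphi^TW^{-1}\varphi}. \tag{1}$$

## 4 The price of convexity

### 4.1 Arbitrary convex classes

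**Theorem 2** *There are $\kappa_1,\kappa_2>0$ with the following property. Let $n,d,K$ be positive integers with*
$$d+1\le(\kappa_1n/K)^{K/2}. \tag{2}$$
*For every convex class with $d$ variables that contains the ellipsoids, there is a law $\nu$, uniform on $\lfloor n/4\rfloor$ orthonormal vectors, under which no quasi-convex cost has distortion smaller than*
$$\kappa_2\,\frac{\sqrt{n/K}}{\ln(K+1)}. \tag{3}$$

**Proof:** see Appendix B.

**Corollary 1** *Consider a convex class with $d$ variables that contains the ellipsoids, with $n\ge2$.*

*(i) If $d\le n^b$ for a fixed integer $b$, and $n$ is large enough in terms of $b$, then under some law every quasi-convex cost has distortion at least $c_b\sqrt n$. Here $c_b>0$ depends only on $b$.*

*(ii) If under every law some quasi-convex cost has distortion at most $C$, then $d+1\ge\exp\big(\kappa n/(C\ln n)^2\big)$.*

For (i), take $K=2b+1$. For (ii), take $K=\lfloor2\kappa n/(C\ln n)^2\rfloor$ with $\kappa$ small. The claim is trivial if $K=0$. Otherwise (3) exceeds $C$, so (2) fails and $d+1>e^K$.

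By Theorem 1 and part (i), the reweighted Problem 1.b has the best order of worst-case distortion among all convex classes of polynomial size that contain the ellipsoids. More variables help only slowly, and the next result shows that Theorem 2 nearly gives the right rate.

**Theorem 3** *For every odd $k\ge3$, there is a convex class with at most $(n+1)^{2k}$ variables that contains the ellipsoids and that, under every law satisfying Assumption 1, admits a convex cost with distortion at most $5\sqrt{n/k}+19$.*

**Proof:** see Appendix C.

For large $n$ and odd $k$ with $3\le k\le\sqrt n$, Theorem 2 applies to $d=(n+1)^{2k}$ with $K=10k$. The best worst-case distortion with this many variables therefore lies between $\kappa\sqrt{n/k}/\ln k$ and $\kappa'\sqrt{n/k}$. We make no claim about the computational tractability of the class in Theorem 3.

**Remark 1** The proof of Theorem 2 uses only the models $I(\varphi)=[-|\vartheta^T\varphi|,|\vartheta^T\varphi|]$. Let the rows of $A$ be the possible regressors. A cost of small distortion gives a hyperplane in $\mathbb R^d$ that separates the models with small $\|A\vartheta\|_1$ from those for which no entry of $A\vartheta$ is small. We show that such hyperplanes cannot exist for all $A$, which is a sign-rank lower bound.

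The plan follows Razborov and Sherstov [18]: apply Forster's normalization [10], then pass from low rank to low polynomial degree. The spectral estimate is related to that of Klartag and Regev [13]. The steps specific to our problem are a limit of vanishing scale, which produces the polynomial, and the degree bound in Lemma 1. ⋆

**Remark 2** In Theorem 2 the class is fixed first, and the cost may then depend on $\nu$ in any way. This is the arrangement in [4], where $\nu$ enters through the weights of the cost. The order matters: for the laws in the theorem, boxes aligned with the support of $\nu$ would have a linear width. ⋆

### 4.2 Rules with few support constraints

We now let the whole procedure depend on $\nu$, and require only that it return an ellipsoidal model.

**Theorem 4** *Let $n\ge2$.*

*(a) There is a finitely supported law $\nu$ such that the following holds for every $d\ge2$ and every rule $\mathcal R$ of support size at most $d$. Put $C=\frac1{72}\sqrt{n/\ln d}$. There are a data set $B$ with $|B|\le d$ and an ellipsoidal IPM $I^\circ$ consistent with $B$ such that*
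$$w(\mathcal R(B))\ge C\,w(I^\circ).$$
*Moreover, there is an i.i.d. data-generating mechanism with regressor law $\nu$ for which $I^\circ$ has reliability one and, almost surely, $w(\mathcal R(D_N))\ge C\,w(I^\circ)$ for all large $N$. Here $D_N$ is the set of the first $N$ observations.*

*(b) For every law satisfying Assumption 1 and every $d\ge n^5$, there is a rule of support size at most $d$ such that, for all $D$,*
$$w(\mathcal R(D))\le\kappa\max\big\{1,\sqrt{n/\ln d}\big\}\,w^*(D).$$

**Proof:** see Appendix D.

Part (a) covers every uniquely solvable convex program with $d$ variables whose solutions are ellipsoidal models, whatever its parametrization and cost. In its second assertion, the required $N$ may be exponential in $n$.

The rule in (b) solves Problem 1.b for each matrix in a list $W_1,\dots,W_L$ and keeps the solution of lowest cost. The list depends only on $\nu$, so the reliability of this rule is easy to certify.

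**Corollary 2** *For every law satisfying Assumption 1, there is a rule with $w(\mathcal R(D))\le\kappa\,w^*(D)$ for all $D$ and with the following property. For i.i.d. data with regressor law $\nu$, and $\varepsilon,\beta\in(0,1)$, the model $\mathcal R(D_N)$ has reliability at least $1-\varepsilon$ with confidence $1-\beta$ whenever*
$$N\ge\frac{\kappa}{\varepsilon}\Big(n^2+\ln\frac1\beta\Big).$$

**Proof:** see Appendix D.

### 4.3 Reviewing the role of convexity

The number of observations in Corollary 2 has the same order as the number that [5] prescribes for a single Problem 1.b. Yet, under the law of Theorem 4(a), any rule with a constant width ratio has support size $e^{\Omega(n)}$. Nearly narrowest ellipsoidal models can thus be learned reliably from few data, but an a-priori bound on the number of support constraints cannot show it.

The loss also depends on the regressors. If $\varphi$ is a centered Gaussian vector and $W=\mathbb E[\varphi\varphi^T]$, Jensen's inequality gives $\frac2\pi\operatorname{Tr}[PW]\le a(P)^2\le\operatorname{Tr}[PW]$. The criterion of [4] then has distortion at most $\sqrt\pi$. The difficult laws in our results resemble categorical inputs, for which a narrow model may be wide on a few categories.

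## 5 Examples

### 5.1 Example A

Let $n=1$ and $0<p<1/2$. With probability $p$, $\varphi=1$ and $y=\pm1$ with equal chances. With probability $p^2$, $\varphi=1/p$ and $y=0$. Otherwise $\varphi=y=0$.

The model $(c,P,\gamma)=(0,1,0)$ has reliability one and width $2p$. Take $W=\mathbb E[\varphi^2]=1+p$. Once both points $(1,\pm1)$ have been observed, Problem 1.b minimizes $WP+\gamma^2$ subject to $\sqrt P+\gamma\ge1$. It returns $\gamma=W/(1+W)>1/2$, so the width ratio exceeds $1/(4p)$. With the weight (1), namely $W=4p^2$, the ratio is at most $\sqrt2$.

### 5.2 Example B

Let $n=b^2+1$ with $b\ge1$. With probability $1-p$, $\varphi$ is uniform on the coordinate vectors and $y=0$. With probability $p$, $\varphi=\varphi^\circ=(b,1,\dots,1)^T$ and $y=\pm1$. Suppose that all these points have been observed, and let $p\to0$.

Both $\mathbb E[\varphi\varphi^T]$ and the matrix (1) tend to multiples of the identity. The solution of Problem 1.b then tends to $P=\vartheta\vartheta^T$ and $\gamma=1-x$, where $\vartheta=x\varphi^\circ/(2b^2)$ for some $x\in[0,1]$. Its limiting width is at least $(b+1)/(2bn)$.

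The model $(0,e_1e_1^T/b^2,0)$ has reliability one and limiting width $1/(bn)$. The ratio is at least $(b+1)/2$, which exceeds $10$ for $n=401$.

## 6 Conclusions

The non-convexity of the average width, noted in [4], cannot be removed by a change of variables or by a polynomial enlargement of the class. In the worst case it costs a factor of order $\sqrt n$, and the original semidefinite program attains this order once it is reweighted. For rules that return ellipsoids, the trade-off between width and support size has been determined up to constants for $n^5\le d\le e^n$.

Two matters remain open. The first is the logarithm that separates Theorems 2 and 3. The second concerns convex programs that return non-ellipsoidal models and either are tailored to $\nu$ or use a cost of large distortion. Our bounds do not exclude that such programs identify narrow models.

## Appendix

## A Proof of Theorem 1

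By restricting to the span of the support of $\nu$, we may assume that this span is $\mathbb R^n$. The same reduction applies in Appendices C and D.2. Quotients at $\varphi=0$ are read as zero.

By compactness, $a(V)/\sqrt{\operatorname{Tr}V}$ is bounded away from zero for nonzero $V\succeq0$. Hence $a(V)-\frac12\ln\det V$ attains its minimum over $V\succ0$. Stationarity gives (1) with $W=V^{-1}$. Multiplying (1) by $W^{-1}$ and taking traces gives $\mathbb E[\ell]=n$.

Put $T=\operatorname{Tr}[PW]=\mathbb E[F_P^2/\ell]$. Since $F_P\le\ell\sqrt T$, we have $T\le\sqrt T\,a(P)$. The Cauchy–Schwarz inequality gives $a(P)^2\le\mathbb E[\ell]\,T$. Therefore
$$\operatorname{Tr}[PW]\le a(P)^2\le n\operatorname{Tr}[PW],\qquad F_P\le a(P)\,\ell,\qquad \mathbb E[\ell]=n. \tag{A.1}$$
It follows that $T+\gamma^2\le(a(P)+\gamma)^2\le(\sqrt{nT}+\gamma)^2\le(n+1)(T+\gamma^2)$. ∎

## B Proof of Theorem 2

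### B.1 A degree bound

**Lemma 1** *There is $\kappa_3\ge2$ with the following property. Let $k\ge1$ and $m$ be integers, and put*
$$\Lambda=\kappa_3\ln(k+1),\qquad t=\frac{\sqrt{k/m}}{14\Lambda}.$$
*Suppose $m\ge k\Lambda$. Let $p$ be a polynomial on $\mathbb R^m$ of degree at most $k$, with $p(x)\le0$ when $\|x\|_1\le6k$, and $p(x)\ge0$ when $\min_i|x_i|\ge t$. Then $p=0$.*

*Proof.* We construct two random vectors with the same moments up to degree $k$, one in each of the two regions.

*Step 1.* Let $q$ be a real univariate polynomial of degree at most $k$, and put $M=\int q(s)^2e^{-|s|}ds$. We claim that
$$q(s)^2\le\Lambda M\qquad\text{for }|s|\le1. \tag{B.1}$$
The orthonormal (Meixner–Pollaczek) polynomials $P_j$ for the density $1/(\pi\cosh s)$ have generating function
$$G(s,u)=\sum_jP_j(s)u^j=(1+u^2)^{-1/2}\exp\Big(\frac{2s}{\pi}\arctan u\Big).$$
Indeed, the integral of $G(s,u)G(s,u')$ against this density is $1/(1-uu')$. On the unit disc, $|\operatorname{Re}\arctan u|\le\pi/4$. Parseval's identity on the circle of radius $r=\sqrt{k/(k+1)}$ thus gives, for $|s|\le1$,
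$$\sum_{j\le k}P_j(s)^2\le r^{-2k}\,\frac{e}{2\pi}\int_0^{2\pi}\frac{d\omega}{|1+r^2e^{2i\omega}|}\le\kappa_3\ln(k+1).$$
Expand $q$ in the $P_j$. The Cauchy–Schwarz inequality and $1/(\pi\cosh s)\le e^{-|s|}$ give (B.1).

*Step 2.* Put $\alpha=k/m\le1/\Lambda\le1$. Let $X_1,\dots,X_m$ be independent with density $|s|^{\alpha-1}e^{-|s|}/(2\Gamma(\alpha))$. Splitting the integral at $|s|=1$, and using (B.1) and $\Gamma(\alpha)\ge1$, we get $\mathbb E[q(X_1)^2]\le2\Lambda M$.

By (B.1), the interval $|s|\le1/(4\Lambda)$ contributes at most $M/2$ to $M$. Also $1/\Gamma(\alpha)\ge\alpha$ and $(4\Lambda)^\alpha\le4\Lambda^{1/\Lambda}<6$. Hence
$$\mathbb E[X_1^2q(X_1)^2]\ge\frac\alpha2(4\Lambda)^{-1-\alpha}\frac M2\ge\frac{\alpha M}{96\Lambda}\ge t^2\,\mathbb E[q(X_1)^2]. \tag{B.2}$$

*Step 3.* Take the Gauss quadrature with $\lfloor k/2\rfloor+1$ nodes $x_j$ for the law of $X_1^2$, and let $l_j$ be its Lagrange polynomials. Exactness of the quadrature and (B.2) give
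$$x_j=\frac{\mathbb E[X_1^2\,l_j(X_1^2)^2]}{\mathbb E[l_j(X_1^2)^2]}\ge t^2.$$
Give each of $\pm\sqrt{x_j}$ half of the quadrature weight of $x_j$. This defines a law on $\{|s|\ge t\}$ with the same moments as $X_1$ up to degree $k$. If $X'$ has independent entries with this law, then $\mathbb E[p(X)]=\mathbb E[p(X')]\ge0$.

*Step 4.* The variable $S=\|X\|_1$ has the Gamma law of shape $k$, and is independent of $U=X/S$. Take the Gauss quadrature for $S$ with $k+1$ nodes $r_j$ and weights $\lambda_j>0$.

These nodes are the eigenvalues of the Laguerre Jacobi matrix. Its diagonal entries are $2i+k$ for $0\le i\le k$, and its off-diagonal entries are $\sqrt{i(i+k-1)}$ for $1\le i\le k$. By Gershgorin's theorem, $0<r_j<6k$. Therefore
$$0\le\mathbb E[p(X)]=\sum_j\lambda_j\,\mathbb E[p(r_jU)],$$
while every $p(r_jU)$ is nonpositive. So, almost surely, the polynomial $r\mapsto p(rU)$ has $k+1$ distinct roots and vanishes identically. Then $p(X)=0$ almost surely. Since $X$ has a density, $p=0$. ∎

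### B.2 Separating hyperplanes

Put $m=\lfloor n/4\rfloor$, $k=2K$ and $\bar d=d+1$, and take $\Lambda$ and $t$ from Lemma 1. Condition (2) forces $n/K>1/\kappa_1$. By choosing $\kappa_1$ small, we may therefore assume that $n/K$ exceeds any given absolute constant.

We prove the theorem with (3) replaced by
$$C_0=\frac{mt}{6k}=\frac{\sqrt{m/k}}{84\Lambda},$$
which is at least (3) for a suitable $\kappa_2$. A distortion is never smaller than $1$, so we may assume $C_0>1$. This implies $m\ge k\Lambda$.

Let $A$ range over the $m\times n$ matrices with orthonormal rows, and let $\nu_A$ be uniform on the rows of $A$. Suppose, for a contradiction, that under every $\nu_A$ some quasi-convex cost has distortion smaller than $C_0$.

For a unit vector $\vartheta$, let $z(\vartheta)$ be the representative of $(0,\vartheta\vartheta^T,0)$. Its width under $\nu_A$ is $\|A\vartheta\|_1/m$. For every $A$ and every $\eta>0$, we claim that the sets
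$$\operatorname{conv}\{z(\vartheta):\|A\vartheta\|_1\le6k\eta\},\qquad\operatorname{conv}\{z(\vartheta):\min_i|(A\vartheta)_i|\ge t\eta\} \tag{B.3}$$
are disjoint.

By quasi-convexity, a point $z$ of the first set costs no more than one of the points generating that set. Hence $w(I_z)<C_0\cdot6k\eta/m=t\eta$. By convexity of the class, a point $z$ of the second set has $\pm t\eta\in I_z(\varphi)$ for every row $\varphi$ of $A$. Hence $w(I_z)\ge t\eta$. This proves the claim.

Fix a small $\eta$. Choose Borel maps $\vartheta\mapsto\bar\vartheta$ and $A\mapsto\bar A$ onto finite nets of unit vectors and of matrices with orthonormal rows. Each map moves its argument by at most $\eta^2$, in the Euclidean and operator norms respectively. Thus $\|A\vartheta-\bar A\bar\vartheta\|\le2\eta^2$.

Put $x(\vartheta)=(1,z(\bar\vartheta))\in\mathbb R^{\bar d}$. Disjoint polytopes can be strictly separated. By (B.3), for every $\bar A$ there is therefore a linear functional whose value at $x(\vartheta)$ is negative if $\|\bar A\bar\vartheta\|_1\le6k\eta$, and positive if $\min_i|(\bar A\bar\vartheta)_i|\ge t\eta$.

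From now on, $\vartheta$ and $A$ are independent and uniformly distributed. For every fixed $\bar A$, the condition $\min_i|(\bar A\bar\vartheta)_i|\ge t\eta$ fails with probability at most $\delta(\eta)$, where $\delta(\eta)\to0$ as $\eta\to0$. We assume that $\delta(\eta)\le1/(4\bar d)$.

### B.3 Normalization

We use the following form of the theorem on radial isotropic position [10], [9].

> Let $x$ be a finitely valued random vector in $\mathbb R^r\setminus\{0\}$. Suppose that $\operatorname{Prob}\{x\in V'\}<\dim V'/r$ for every proper nonzero subspace $V'$. Then, for some invertible $T$, the vector $v=Tx/\|Tx\|$ satisfies $\mathbb E[vv^T]=I/r$.

Among the nonzero subspaces $V\subseteq\mathbb R^{\bar d}$ that maximize $\operatorname{Prob}\{x(\vartheta)\in V\}/\dim V$, choose one of least dimension $r$. Then $\operatorname{Prob}\{x\in V\}\ge r/\bar d$, and the conditional law of $x$ on $V$ meets the hypothesis above. Define $v(\vartheta)=Tx/\|Tx\|\in\mathbb R^r$ if $x\in V$, and $v(\vartheta)=0$ otherwise. We obtain $\|v\|\le1$ and $\mathbb E[vv^T]\succeq I/\bar d$.

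On $V$, each separating functional has the form $x\mapsto b^TTx$. Here $b\ne0$, because $\operatorname{Prob}\{x\in V\}>\delta(\eta)$. Normalize $b$ to a unit vector $b(A)$, and set
$$H(A,\vartheta)=b(A)^Tv(\vartheta).$$
Then $|H|\le1$ and
$$H\le0\ \text{ if }\|\bar A\bar\vartheta\|_1\le6k\eta,\qquad H\ge0\ \text{ if }\min_i|(\bar A\bar\vartheta)_i|\ge t\eta. \tag{B.4}$$
Moreover,
$$\mathbb E[H]\ge\mathbb E|H|-2\delta(\eta)\ge\mathbb E[H^2]-2\delta(\eta)\ge\frac1{2\bar d}. \tag{B.5}$$

Define $f_\eta(s)=\mathbb E[H\mid A\vartheta=s]$ for $s\in\mathbb R^m$ with $\|s\|<1$. The next two subsections show that $f_\eta$ is smooth and is not flat at the origin, uniformly in $\eta$.

### B.4 Smoothness

Let $\hat v(\omega)=\mathbb E[v(\vartheta)e^{i\omega^T\vartheta}]$, and let $\vartheta'$ be an independent copy of $\vartheta$. Since $\|v\|\le1$, for every $\tau>0$ we have
$$\int_{\mathbb R^n}\|\hat v(\omega)\|^2e^{-\tau\|\omega\|^2}d\omega\le(\pi/\tau)^{n/2}\,\mathbb E\big[e^{-\|\vartheta-\vartheta'\|^2/(4\tau)}\big].$$
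Integrating in $\tau$ bounds $\int\|\hat v\|^2\|\omega\|^{-2}d\omega$ by a multiple of $\mathbb E\|\vartheta-\vartheta'\|^{2-n}$, which is finite. Let $S(\rho)$ be the mean of $\|\hat v\|^2$ on the sphere of radius $\rho$. Then $\int_0^\infty S(\rho)\rho^{n-3}d\rho$ is bounded in terms of $n$ only.

The signed measure $B\mapsto\mathbb E[H\,\mathbf 1\{A\vartheta\in B\}]$ has Fourier transform
$$\Psi(\xi)=\mathbb E_A\big[b(A)^T\hat v(A^T\xi)\big].$$
The vector $A^T\xi$ is uniform on the sphere of radius $\|\xi\|$. Hence $|\Psi(\xi)|^2\le\min\{1,S(\|\xi\|)\}$. Up to a factor depending on $m$, the integral $\int_{\|\xi\|>1}|\Psi(\xi)|\,\|\xi\|^{2K-1}d\xi$ is then at most
$$\Big(\int_1^\infty S(\rho)\rho^{n-3}d\rho\Big)^{1/2}\Big(\int_1^\infty\rho^{4K+2m-n-1}d\rho\Big)^{1/2}.$$
This is finite because $4K+2m<n$. So the signed measure has a density with $2K-1$ bounded continuous derivatives.

The density of $A\vartheta$ is smooth and positive in the open unit ball. Dividing by it, we conclude that $f_\eta$ is of class $C^{2K-1}$ there. On $\|s\|\le1/2$, its derivatives up to this order are bounded independently of $\eta$.

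### B.5 The Taylor polynomial is not small

The variable $u=\|A\vartheta\|^2$ has the Beta law with parameters $m/2$ and $(n-m)/2$. Let $\psi_j$ be its orthonormal polynomials, and expand
$$g(u):=\mathbb E\big[H\,\big|\,\|A\vartheta\|^2=u\big]=\sum_{j\ge0}c_j\psi_j(u).$$
Since $A\vartheta$ has a rotation-invariant law, $g(u)$ is the mean of $f_\eta$ on the sphere of radius $\sqrt u$.

*The coefficients.* Fix $A$, and put $Y_A(\vartheta)=\psi_j(\|A\vartheta\|^2)$. Average any polynomial in $\vartheta$ of degree less than $2j$ over the orthogonal maps that preserve the row space of $A$. The result is a polynomial in $u$ of degree less than $j$. Thus $Y_A$ is orthogonal to all polynomials of degree less than $2j$, and so it is a spherical harmonic of degree $2j$ and unit norm.

With $(x)_j$ denoting the rising factorial, the space of these harmonics has dimension
$$h_j=\frac{4j+n-2}{2j+n-2}\cdot\frac{(n-1)_{2j}}{(2j)!}.$$
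The law of $Y_A$ is rotation invariant. By Schur's lemma, $\mathbb E_A[Y_A\otimes Y_A]$ is $1/h_j$ times the orthogonal projection onto this space. Consequently,
$$c_j^2=\Big(\mathbb E_A\big[b(A)^T\mathbb E_\vartheta[vY_A]\big]\Big)^2\le\mathbb E_A\big\|\mathbb E_\vartheta[vY_A]\big\|^2\le\frac1{h_j}.$$

*The terms.* The maximum of $|\psi_j|$ on $[0,1]$ is attained at $u=1$ [20, Theorem 7.32.1]. The normalization of Jacobi polynomials [20, (4.1.1), (4.3.3)] gives
$$\psi_j(1)^2=\frac{4j+n-2}{2j+n-2}\cdot\frac{(\frac{n-m}2)_j\,(\frac n2)_j}{j!\,(\frac m2)_j}.$$
Using $(x)_{2j}=4^j(\frac x2)_j(\frac{x+1}2)_j$, and putting $m'=\lfloor(m-1)/2\rfloor$, we find
$$\max_{[0,1]}|c_j\psi_j|^2\le\frac{(\frac{n-m}2)_j\,(\frac12)_j}{(\frac{n-1}2)_j\,(\frac m2)_j}\le\frac{(\frac12)_j}{(\frac m2)_j}\le\binom{j+m'}{j}^{-1}.$$
We may assume $m'\ge8K$. For $j\ge K$,
$$\binom{j+m'}{j}=\prod_{i=1}^{m'}\Big(1+\frac ji\Big)\ge\Big(\frac j{8K}\Big)^{8K}\frac{\binom{m'+K}{K}}{\binom{9K}{K}}\ge\Big(\frac j{8K}\Big)^{8K}\Big(\frac{m'}{9K}\Big)^K.$$

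*The remainder.* Let $q$ have degree at most $j$, and let $T_j$ be the Chebyshev polynomial. V. A. Markov's inequality [19], transferred to $[0,1]$, states that $\max|q^{(K)}|\le2^KT_j^{(K)}(1)\max|q|$. Since $T_j^{(K)}(1)\le j^{2K}/(2K-1)!!$, this gives
$$\frac{\max|q^{(K)}|}{K!}\le\frac{(2j)^{2K}}{(2K)!}\max|q|\le\Big(\frac{ej}{K}\Big)^{2K}\max|q|.$$
The terms of the series for $g$ are $O(j^{-4K})$, so the series can be differentiated $K$ times termwise. We obtain
$$\frac{\max|g^{(K)}|}{K!}\le(8^4e^2)^K\Big(\frac{9K}{m'}\Big)^{K/2}\sum_{j\ge K}\Big(\frac Kj\Big)^{2K}\le\Big(\frac{\kappa_4K}{n}\Big)^{K/2}.$$
If $\kappa_1\le1/(16\kappa_4)$, condition (2) makes the right side at most $1/(4\bar d)$.

Let $g_0$ be the Taylor polynomial of $g$ at $0$ of degree $K-1$. Then $|g-g_0|\le1/(4\bar d)$ on $[0,1]$. By (B.5), the mean of $g$ is at least $1/(2\bar d)$. Hence $\max_{[0,1]}|g_0|\ge1/(4\bar d)$.

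Let $p_\eta$ be the Taylor polynomial of $f_\eta$ at $0$ of degree $2K-2$. By uniqueness of Taylor expansions, its mean on the sphere of radius $\rho$ is $g_0(\rho^2)$. Therefore
$$\max_{\|s\|\le1}|p_\eta(s)|\ge\frac1{4\bar d}. \tag{B.6}$$

### B.6 Passage to the limit

Put $N_\eta=\max_{\|x\|\le1}|p_\eta(\eta x)|$. Norms on the polynomials of degree at most $2K-2$ are equivalent. By (B.6), $N_\eta$ is therefore at least a positive multiple of $\eta^{2K-2}$, with a factor independent of $\eta$. By Section B.4,
$$f_\eta(\eta x)=p_\eta(\eta x)+O(\eta^{2K-1})$$
uniformly on bounded sets. Along a sequence $\eta\to0$, the functions $f_\eta(\eta x)/N_\eta$ thus converge to a nonzero polynomial $p$ of degree at most $2K-2$.

Suppose $\|x\|_1<6k$, and recall that $\|A\vartheta-\bar A\bar\vartheta\|\le2\eta^2$. For small $\eta$, (B.4) gives $H\le0$ whenever $A\vartheta$ lies in a small neighborhood of $\eta x$. By continuity $f_\eta(\eta x)\le0$, and so $p(x)\le0$. In the same way, $p(x)\ge0$ if $\min_i|x_i|>t$.

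Both inequalities extend to the closures of these regions. Lemma 1 then gives $p=0$, a contradiction. ∎

## C Proof of Theorem 3

We use a moment lifting. Let $\mathcal M$ be the convex hull of the points $(P,P^{\otimes2},\dots,P^{\otimes k})$ with $P\succeq0$. A finitely supported probability $\pi$ on positive semidefinite matrices *represents* $M\in\mathcal M$ if $M$ lists its first $k$ tensor moments.

For $z=(c,M,\gamma)$ with $\gamma\ge0$, let $I_z(\varphi)$ have center $c^T\varphi$ and half-length $h(M,\varphi)+\gamma$. Here
$$h(M,\varphi)=\sup_\pi\mathbb E_\pi[F_P(\varphi)],\qquad\mu(z)=\gamma^{2k}+\inf_\pi\mathbb E_\pi[a(P)^{2k}],$$
and $\pi$ ranges over the probabilities that represent $M$.

The function $h$ is finite by Jensen's inequality and is concave in $M$. The cost $\mu$ is convex. So this is a convex class, with at most $n+1+\sum_{i=1}^kn^{2i}\le(n+1)^{2k}$ variables.

The moments of a single $P$ are represented only by the point mass at $P$, since they prescribe zero variance. Thus the class contains the ellipsoids, and $\mu(z_Q)\le w(I_Q)^{2k}$. It remains to prove that
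$$w(I_z)\le\big(5\sqrt{n/k}+19\big)\,\mu(z)^{1/(2k)}. \tag{C.1}$$

Let $U$ be the even polynomial of degree $k-1$ with $U(\sin x)=\sin(kx)/(k\sin x)$. It satisfies:

- $U(s)\ge2/\pi$ for $|s|\le1/k$;
- $|U(s)|\le\min\{1,1/(k|s|)\}$ for $|s|\le1$, so that $\int_0^1U^2\le2/k$;
- $|U(s)|\le(2|s|)^{k-1}/k$ for $|s|\ge1$.

Put $\tau=1/\sqrt{nk}$ and $\lambda=\sqrt{n/k}+6$, and define the even polynomial of degree $2k$
$$q(s)=\tau+\frac{s^2U(s)^2}{\tau}+3ks\int_0^sU(r)^2dr.$$
All three terms are nonnegative. For $|s|\le1/k$, the first two add up to at least $2|s|U(s)\ge|s|$. For $|s|\ge1/k$, the third is at least $12|s|/\pi^2\ge|s|$. Together with the upper bounds on $U$, this gives
$$|s|\le q(s)\le\tau+\lambda\big(|s|+(2|s|)^{2k}\big)\qquad\text{for all real }s.$$

Fix a representing $\pi$ and a number $b>2\,(\mathbb E_\pi[a(P)^{2k}])^{1/(2k)}$. Put $s_P=F_P(\varphi)/(b\,\ell(\varphi))$. By (A.1), $s_P\le a(P)/b$.

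The quantity $q(s_P)$ is a polynomial of degree at most $k$ in $P$. Its mean is therefore the same for all probabilities that represent $M$. Hence
$$h(M,\varphi)\le b\ell\,\mathbb E_\pi[q(s_P)]\le b\tau\ell+\lambda\,\mathbb E_\pi\Big[F_P(\varphi)\big(1+2(2a(P)/b)^{2k-1}\big)\Big].$$
Averaging over $\varphi$ yields
$$\mathbb E[h]\le b\tau n+\lambda\,\mathbb E_\pi\big[a(P)+b\,(2a(P)/b)^{2k}\big]\le b\Big(\tfrac52\sqrt{n/k}+9\Big).$$
Taking the infimum over $b$ and $\pi$, and adding $\gamma\le\mu(z)^{1/(2k)}$, proves (C.1). ∎

## D Proof of Theorem 4 and Corollary 2

### D.1 The lower bound

The construction exploits the familiar gap between hitting all large subsets of a set and hitting only $d$ of them.

Put $h=\lceil n/2\rceil$. Let $\mathcal S$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $h$ nonzero entries. Let $\nu$ be the mixture of the uniform law on $e_1,\dots,e_n$, with weight $1-1/n$, and the uniform law on $\mathcal S$, with weight $1/n$. Define
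$$D=\{(\varphi,0):\varphi\in\operatorname{supp}\nu\}\cup\{(\varphi,\pm1):\varphi\in\mathcal S\}.$$

*Every ellipsoidal model consistent with $D$ has width at least $\sqrt h/(4n)$.* This is clear if $\gamma\ge1/2$. Otherwise $\varphi^TP\varphi\ge1/4$ on $\mathcal S$. Averaging over signs shows that any $h$ diagonal entries of $P$ add up to at least $1/4$. So at least $n-h+1\ge h$ diagonal entries are at least $1/(4h)$, and
$$a(P)\ge\frac{1-1/n}{n}\sum_i\sqrt{P_{ii}}\ge\frac{\sqrt h}{4n}.$$

*Any $d$ points of $D$ admit a much narrower model.* Let $B\subseteq D$ be the subset given by Definition 3, and let $\mathcal B$ consist of the vectors of $\mathcal S$ that occur in $B$. Put $k=\lfloor8\ln d\rfloor+1\le10\ln d$. Draw $k$ independent uniform indices $i_1,\dots,i_k$, and set
$$P=\frac4k\sum_{l=1}^ke_{i_l}e_{i_l}^T.$$
For each $\varphi\in\mathcal S$, Hoeffding's inequality gives $\operatorname{Prob}\{\varphi^TP\varphi<1\}\le e^{-k/8}<1/d$. Some outcome therefore has $F_P\ge1$ on all of $\mathcal B$.

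Let $I^\circ$ be the model $(0,P,0)$ for this outcome. It is consistent with $B$. Since $F_P\le2$ on $\mathcal S$,
$$w(I^\circ)\le\frac{2\sqrt k}n+\frac2n\le\frac{4\sqrt k}n.$$
As $\mathcal R(B)=\mathcal R(D)$, we conclude that
$$w(\mathcal R(B))\ge\frac1{16}\sqrt{h/k}\;w(I^\circ)\ge C\,w(I^\circ).$$

*The mechanism.* Draw $\varphi$ from $\nu$. Let $y$ be uniform on $\{-1,0,1\}$ if $\varphi\in\mathcal B$, and let $y=0$ otherwise. Then $I^\circ$ has reliability one. Almost surely, $B\subseteq D_N\subseteq D$ for all large $N$, and then $\mathcal R(D_N)=\mathcal R(D)$. ∎

### D.2 The upper bound

**Lemma 2** *Suppose that the support of $\nu$ spans $\mathbb R^n$. Let $J\ge0$ be an integer with $n2^{-J}\ge5000$. There are positive definite matrices $W_1,\dots,W_L$, with $L\le n^2\exp(\kappa2^J)$, such that*
$$a(P)^2\le\min_l\operatorname{Tr}[PW_l]\le n2^{-J}a(P)^2\qquad\text{for all }P\succeq0.$$

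*Proof.* We use a Gaussian change of measure, in the spirit of the Pajor–Talagrand proof of the dual Sudakov inequality.

Consider functions $g$ with $\mathbb E[g(\varphi)]=1$ that are bounded below by a positive multiple of $\ell$. For such $g$, put $W_g=\mathbb E[\varphi\varphi^T/g]\succ0$. The Cauchy–Schwarz inequality gives $a(P)^2\le\operatorname{Tr}[PW_g]$.

Start from $g=\ell/n$, and perform $J$ random updates of the form
$$g'=\frac{g+(\xi^T\varphi)^2/g}{1+\xi^TW_g\xi},\qquad\xi\sim\mathcal N(0,W_g^{-1}/n).$$
The updates preserve the stated properties of $g$ and do not depend on $P$.

Fix $P$ with $a(P)=1$. By (A.1), initially $\operatorname{Tr}[PW_g]\le n$. We claim that, if $\operatorname{Tr}[PW_g]\le T$ and $T\ge10^4$, then
$$\operatorname{Prob}\big\{\operatorname{Tr}[PW_{g'}]\le T/2\big\}\ge\tfrac14\exp(-10^4n/T). \tag{D.1}$$

To prove this, put $\sigma=T/100$, and first draw $\xi$ from the modified law $\mathcal N(0,W_g^{-1}/n+P/\sigma^2)$. We have
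$$\operatorname{Tr}[PW_{g'}]=(1+\xi^TW_g\xi)\;\mathbb E_\varphi\left[\frac{F_P^2}{g+(\xi^T\varphi)^2/g}\right].$$
The mean of $\xi^TW_g\xi$ is at most $1+T/\sigma^2\le2$.

When $F_P(\varphi)>0$, the density of $\xi^T\varphi$ is at most $\sigma/(\sqrt{2\pi}F_P(\varphi))$. Also $\int dx/(g+x^2/g)=\pi$. So the second factor has mean at most $\sigma\sqrt{\pi/2}$.

Apply Markov's inequality to both quantities. With probability at least $1/2$ under the modified law,
$$\operatorname{Tr}[PW_{g'}]\le9\cdot4\sigma\sqrt{\pi/2}<T/2.$$
The relative entropy of the modified law with respect to the original one is at most $n\operatorname{Tr}[PW_g]/(2\sigma^2)\le5000\,n/T$. Let $p_0$ be the probability of the last event under the original law. The data processing inequality gives $\frac12\ln(1/p_0)-\ln2\le5000\,n/T$, which is (D.1).

Apply (D.1) with $T=n2^{-j}$ for $0\le j<J$. For each $P$, the final matrix lies in the half-space
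$$\{W:\operatorname{Tr}[PW]\le n2^{-J}a(P)^2\}$$
with probability at least $p=\exp(-\kappa'2^J)$.

Half-spaces of symmetric matrices have VC dimension at most $n^2+1$. By the $\varepsilon$-net theorem [12], [1], a sample of $O(n^2p^{-1}\ln(2/p))$ independent copies of the final matrix meets all these half-spaces with positive probability. Such a sample is the required list. ∎

*The rule.* Solve Problem 1.b with each $W_l$, breaking ties by the least Euclidean norm of $(c,P,\gamma^2)$. Return the solution of lowest optimal cost, taking the least $l$ in case of equality. Lemma 2 gives
$$\tfrac12w(I_Q)^2\le\min_l\mu_{W_l}(Q)\le n2^{-J}w(I_Q)^2.$$
Hence $w(\mathcal R(D))\le\sqrt{2n2^{-J}}\,w^*(D)$.

In each program, the points that are strictly preferred to the solution form a convex set. By Helly's theorem, at most $d_0$ observations suffice to exclude this set. The union of these $L$ subsets serves as $B$ in Definition 3. The support size is thus at most
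$$Ld_0\le n^4\exp(\kappa_52^J).$$

*Proof of Theorem 4(b).* Take the largest $J\ge0$ with $2^J\le\min\{n/5000,\ \ln d/(5\kappa_5)\}$. Since $n^4\le d^{4/5}$, the support size is at most $d$. By maximality, $n2^{-J}\le\kappa\max\{1,n/\ln d\}$.

If no such $J$ exists, then $n$ or $d$ is bounded by an absolute constant. In that case the single program of Theorem 1 suffices. ∎

*Proof of Corollary 2.* Take the largest $J$ allowed by Lemma 2, or use Theorem 1 if $n<5000$. The width ratio is then bounded by an absolute constant, and $L\le e^{\kappa n}$.

Each of the $L$ programs is convex in $d_0$ variables. It has a feasible set with nonempty interior, and a unique solution after tie-breaking. By [5], its solution has reliability below $1-\varepsilon$ with probability at most
$$\sum_{i<d_0}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}\le2^{d_0}e^{-N\varepsilon/2}.$$
A union bound over the $L$ programs completes the proof. ∎
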